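# Beyond the Boundary Density: Minimax Training Data Identification for I.I.D. Corpora of Known Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures that identify training data with false identification rate (FIR) control gain power by estimating the proportion of members among the candidates. Liu et al. (2026) estimate it from the p-value density at the boundary, which is all that a general mixture model identifies. We show that an auditor can do better when the members are sampled uniformly from an i.i.d. corpus of known size. Our estimator uses the number of model bits per training example and gives finite-sample FIR control for every training algorithm. For concave limiting ROC curves, we determine the asymptotic minimax power over all white-box auditors. The boundary value is the optimal target exactly when the bits per example reach an explicit threshold. An auditor can also benefit from compressing the model. Consider the mean of $N$ Gaussian vectors in dimension $d$, in the proportional limit with $N/d$ large and a non-member proportion below the target FIR. Then $O((N/d)\log(N/d))$ samples give power near one, while every auditor that is valid for all corpus sizes needs $e^{\Omega(N/d)}$ candidates.

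## 1 Introduction

A copyright or privacy audit often ends with a list of works said to have been used in training. The list is useful as evidence only if few of its entries are wrong. Liu et al. (2026) express this requirement as control of the false identification rate. Their method, Provable Training Data Identification (PTDI), multiplies conformal p-values by an estimate of the non-member proportion and applies the Benjamini–Hochberg (BH) procedure. The estimate targets $f(1)$, the p-value density at its right endpoint.

This target appears impossible to improve. In a mixture with an unrestricted alternative, the null proportion can be as large as the infimum of $f$ (Genovese & Wasserman, 2004; Blanchard et al., 2010). The min-Storey estimators of Gao & Roquain (2026), which are optimal in a broad class of plug-in procedures, face the same limit. The obstacle is that many weakly memorized members produce the same p-values as a few strongly memorized ones. Liu et al. get around it only when confirmed members are available.

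In training data identification, however, the alternative is restricted. A model that fits in $B$ nats cannot move the scores of $N$ independent training points by much more than $B/N$ in relative entropy. A small model thus rules out strong memorization, and an observed signal must come from many members. We determine how much power this fact provides.

The gain can be large. In an example with AUC 0.55, member proportion 0.95 and target FIR 0.1, procedures that are valid for general mixtures have limiting power at most 0.18. Knowing that the model has 0.016 nats per training example raises it to one.

Our contributions, all for members sampled uniformly from an i.i.d. corpus, are as follows.

1. We give a procedure with finite-sample FIR control that uses the model and corpus sizes. It needs no confirmed members or reference models (Theorem 3.1).
2. For concave limiting ROC curves with relative entropy below $\lim B/N$, we show that the procedure, run at a suitably randomized level, is asymptotically minimax. The matching bound covers all white-box auditors (Theorem 4.1).
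3. We extend the gain to infinite-precision models that correlate with the corpus mean of an isotropic feature map, under regularity conditions (Theorem 5.1). For Gaussian means, we prove that knowing the corpus size can reduce the sample complexity exponentially (Theorem 5.2).

## 2 Background

**Training data identification.** An auditor receives a model $\theta$, known non-members $X_1,\dots,X_n$, and candidates $X_{n+1},\dots,X_{n+m}$ with hidden membership labels $M_1,\dots,M_m$. It returns a set $\mathcal S\subseteq\{1,\dots,m\}$, which is evaluated by

$$
\mathrm{FIR}=\mathbb E\,\frac{\sum_{j\in\mathcal S}(1-M_j)}{|\mathcal S|\vee1},
\qquad
\mathrm{Power}=\mathbb E\,\frac{\sum_{j\in\mathcal S}M_j}{(\sum_jM_j)\vee1}.
$$

Let $T(x;\theta)$ be a detection score, with low values suggesting membership. The conformal p-values are

$$
p_j=\frac{1+\#\{i\le n:T(X_i;\theta)\le T(X_{n+j};\theta)\}}{n+1}.
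$$

Ties are broken by an independent uniform variable $\xi$ attached to each data point. BH at level $a$ selects the $k$ smallest p-values, where $k$ is the largest index with $p_{(k)}\le ak/m$, or zero if there is none.

**The boundary value.** Suppose that a proportion $\pi$ of the candidates are members, with nonincreasing p-value density $g$. The marginal density is $f=1-\pi+\pi g$. For every positive $r\in[1-f(1),1]$, the same $f$ arises from member proportion $r$ and member density

$$
g_r=1+\frac{f-1}{r}.\tag{1}
$$

The p-values alone therefore certify a member proportion of at most $1-f(1)$.

## 3 Our proposed method

### 3.1 Problem formulation

An *architecture* consists of a data space, a set $\Theta$ of models with $|\Theta|\le e^B$, and a score $T$. It is fixed before the corpus is drawn. For instance, a network with $k$ four-bit weights has $B=4k\log2$.

An *instance* is a triple $(P,\mathcal A,\pi)$, and it generates the data as follows.

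- The corpus $Z_1,\dots,Z_N$ is i.i.d. from $P$. The model is $\theta=\mathcal A(Z_1,\dots,Z_N)$, where $\mathcal A$ is any randomized algorithm.
- The labels are i.i.d. Bernoulli($\pi$). Indices $I_1,\dots,I_m$ are drawn uniformly without replacement from $\{1,\dots,N\}$, where $m\le N$. The labels and indices are independent of each other and of training.
- Candidate $j$ equals $Z_{I_j}$ if $M_j=1$. The other candidates and the calibration points are fresh draws from $P$.

An *auditor* is any randomized function of $(\theta,X_1,\dots,X_{n+m})$. Given $\alpha\in(0,1)$, it is **valid** if $\mathrm{FIR}\le\alpha$ on every instance with the given corpus size $N$. It is **size-oblivious** if it is valid for all $N\ge m$ simultaneously. Conformal BH, Storey-BH and min-Storey BH are size-oblivious (Bates et al., 2023; Gao & Roquain, 2026).

### 3.2 Estimating the data usage proportion from the model size

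For a density $g$ on $[0,1]$, write $H(g)=\int g\log g$. Fix $\delta\in(0,\alpha)$ and set $s=n\wedge m$, $K=\lceil\sqrt s\rceil$, and

$$
\varepsilon=\sqrt{\frac{\log(8K/\delta)}{2s}},\qquad
\Delta=\varepsilon+\frac2K,\qquad
\hat\kappa=\frac{B+K\log(N+1)+\log(2/\delta)}{N}.
$$

Let $\hat F$ be the empirical distribution function of the p-values. Call $r\in[0,1]$ *feasible* if some density $\tilde g$, constant on each of $K$ equal cells of $[0,1]$, satisfies

$$
H(\tilde g)\le\hat\kappa,\qquad
(1-r)t+r\int_0^t\tilde g\ \ge\ \hat F(t-\Delta)-\Delta\quad\text{for all }t\in[0,1].\tag{2}
$$

The **Occam estimator** $\hat\pi$ is the smallest feasible $r$, or 1 if none is feasible. For each $r$, checking (2) is a convex problem in $K$ variables.

> **Algorithm 1: Size-aware identification at level $\alpha$**
>
> 1. Compute the conformal p-values.
> 2. Compute $\hat\pi$ from (2).
> 3. Apply BH at level $\alpha-\delta$ to the values $(1-\hat\pi)p_j$.

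**Theorem 3.1.** *For every architecture and instance of Section 3.1, and all $n\ge1$ and $1\le m\le N$, Algorithm 1 satisfies*

$$
\Pr(\hat\pi\le\pi)\ge1-\delta\qquad\text{and}\qquad\mathrm{FIR}\le\alpha .
$$

The proof is in Appendix A.2. A lower bound on $N$ can be used in place of $N$, since this only increases $\hat\kappa$.

## 4 Optimality results

### 4.1 Setup

For $X\sim P$, define the population p-value of a point $x$ with tie-breaker $\xi$ by

$$
U(x;\theta)=P\{T(X;\theta)<T(x;\theta)\}+\xi\,P\{T(X;\theta)=T(x;\theta)\}.
$$

The ROC curve of the score on the corpus is $G_N(t)=N^{-1}\#\{i:U(Z_i;\theta)\le t\}$.

Fix $\pi\in(0,1]$, a nonincreasing density $g\not\equiv1$, and a finite $\kappa>H(g)$. Take $g$ left-continuous. Let $G$ and $F$ be the distribution functions of $g$ and $f=1-\pi+\pi g$. Let $n,m,N\to\infty$ with $m\le N$ and $B/N\to\kappa$. A sequence of architectures and instances has *type* $(\pi,g,\kappa)$ if its member proportion is $\pi$ and $\|G_N-G\|_\infty\to0$ in probability.

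With $g_r$ as in (1), define

$$
\pi_\infty=1-f(1),\qquad
\pi_\kappa=\min\{r\in[\pi_\infty,\pi]:H(g_r)\le\kappa\}.
$$

The function $H(g_r)$ is finite and continuous on this interval because $0\le g_r\le(\pi/\pi_\infty)g$. It is strictly decreasing, since convexity gives $H(g_r)\le(r'/r)H(g_{r'})$ for $r'<r$.

Finally, put $q_r(t)=(1-r)t/F(t)$, with $q_r(0)=0$, and

$$
V(r,\alpha)=\sup\{\mathbb E\,G(\tau):\ \tau\text{ is a random variable in }[0,1],\ \mathbb E\,q_r(\tau)\le\alpha\}.
$$

This is the best power of a random threshold whose FIR is computed as if the member proportion were $r$. Random thresholds appear because FIR is an expectation (Nie & Wu, 2023).

### 4.2 Main results

**Theorem 4.1.** *In the setting of Section 4.1, the asymptotic minimax power of valid auditors is $V(\pi_\kappa,\alpha)$. More precisely:*

*(a) On every sequence of type $(\pi,g,\kappa)$, Algorithm 1 with $\delta=\alpha/(s+1)$ satisfies $\hat\pi\ge\pi_\kappa-o_P(1)$ and*

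$$
\liminf\mathrm{Power}\ge\sup\{G(t):q_{\pi_\kappa}(t)<\alpha\}.
$$

*Running it at a random level gives valid auditors whose limiting power is at least any prescribed number below $V(\pi_\kappa,\alpha)$. The law of the level may depend on $(\pi,g,\kappa)$.*

*(b) There is a sequence of type $(\pi,g,\kappa)$ on which every sequence of valid auditors has*

$$
\limsup\mathrm{Power}\le V(\pi_\kappa,\alpha).
$$

*This holds even if the auditors know $P$.*

*(c) Suppose a procedure uses only the scores and controls the FIR asymptotically in every two-group mixture with uniform null and marginal density $f$. On the sequence in (b), it has $\limsup\mathrm{Power}\le V(\pi_\infty,\alpha)$.*

The proof is in Appendix A.3. It requires no smoothness of $g$.

**The boundary value is optimal exactly above a size threshold.** By monotonicity, $\pi_\kappa=\pi_\infty$ if and only if

$$
\kappa\ \ge\ \kappa^*:=H\!\left(\frac{g-g(1)}{1-g(1)}\right).
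$$

In this range, even white-box access cannot improve on the target of PTDI in the worst case. For $\kappa<\kappa^*$, we have $V(\pi_\kappa,\alpha)>V(\pi_\infty,\alpha)$ unless the latter already equals one. To see this, note that $V$ is a concave nondecreasing function of $\alpha/(1-r)$ that reaches one. It is therefore strictly increasing until it does.

**A weak score can have full power.** Take $g(t)=1+0.3(1-2t)$, which has AUC 0.55. Let $\pi=0.95$, $\alpha=0.1$ and $\kappa=0.016$. For $a\in[0,1]$,

$$
H\big(1+a(1-2t)\big)=\sum_{k\ge1}\frac{a^{2k}}{(2k-1)(2k)(2k+1)}.
$$

Hence $H(g)<0.0152$, while $\kappa^*=\log2-\frac12$, about 0.28 bits per example. The first term of the series gives $\pi_\kappa\ge0.285/\sqrt{6\kappa}>0.91$. Thus $q_{\pi_\kappa}(1)<\alpha$, and Algorithm 1 has limiting power one. In contrast, $q_{\pi_\infty}(t)\ge0.715/1.285$ for all $t>0$, so $V(\pi_\infty,\alpha)<0.18$.

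## 5 Discussion

**Compressing the model to improve power.** If $B/N$ is large or infinite, the auditor can create a smaller model. Fix a feature map $\phi$ into $\mathbb R^d$, and let $v=v(\theta)$ be a unit vector computed from the model. For $b>0$, set $B=b^2d/2$ and draw $\lfloor e^B\rfloor$ independent codewords from $\mathcal N(0,I_d)$. Let $\hat w$ be the codeword maximizing $\langle w,v\rangle$. The *compressed procedure* runs Algorithm 1 with model $\hat w$ and score $-\langle\hat w,\phi(x)\rangle/\sqrt d$.

Given the codebook, training followed by compression is an algorithm with at most $e^B$ outputs. By Theorem 3.1, the compressed procedure is valid for every learner, whatever its size.

The following conditions are needed only for power. Let $N,d\to\infty$ with $d/N\to\mu^2$, where $\mu\in(0,1]$. Let $P_N$ be the empirical law of the corpus, and put $y(x)=\langle v,\phi(x)\rangle$.

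- **(C1)** Under $P$, the features have mean zero and covariance at most $I_d$, and $\|\phi\|^2/d\to1$ in probability.
- **(C2)** For constants $\rho\in(0,1]$ and $A\ge1$, we have $P_Ny\ge\rho\mu-o_P(1)$. The 2-Wasserstein distance between the laws of $y$ under $P$ and $P_N$ is at most $A\mu+o_P(1)$.

**Theorem 5.1.** *For every $A\ge1$, $\zeta>0$ and $\delta\in(0,\alpha)$, there are $b,C>0$, depending only on $(A,\zeta,\delta)$, with the following property. Under (C1) and (C2), if $n\wedge m\ge C\mu^{-2}\log(e/\mu)$, the compressed procedure satisfies*

$$
\liminf_{N\to\infty}\Pr(\rho\pi-\zeta\le\hat\pi\le\pi)\ge1-\delta .
$$

The proof is in Appendix A.4. When $\rho=1$, the corpus size thus replaces the confirmed members required by the moment estimator of Liu et al. Two learners satisfying the conditions are the following.

*Count tables.* Let $P$ be uniform on $d$ symbols and let $\theta$ be the table of counts. Take $\phi(x)=\sqrt d\,(e_x-\mathbf 1/d)$, and let $v$ be the direction of the centered counts. The two laws of $y$ converge, with their second moments, to those of $\mu(Y-\mu^{-2})$ and $\mu(Y+1-\mu^{-2})$, where $Y\sim\mathrm{Poisson}(\mu^{-2})$. Hence $\rho=A=1$.

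*Gaussian means.* Let $P=\mathcal N(0,I_d)$ and

$$
\theta=\rho\bar Z+\sqrt{(1-\rho^2)/N}\;W,\qquad W\sim\mathcal N(0,I_d)\text{ independent of the corpus}.\tag{3}
$$

Take $\phi(x)=x$ and $v=\theta/\|\theta\|$. Then $\langle v,\bar Z\rangle\to\rho\mu$ in probability, and the residuals $Z_i-\bar Z$ are independent of $\theta$. Hence (C2) holds with $A=1$.

**Knowing the corpus size can save exponentially many samples.** For the learner (3) we also have converse bounds. Here the auditor sees $\theta\in\mathbb R^d$ exactly, and validity refers to all algorithms with output in $\mathbb R^d$.

**Theorem 5.2.** *Consider (3) with $\rho,\pi\in(0,1]$. Keep $n,m$ fixed while $N,d\to\infty$ with $d/N\to\mu^2\in(0,1]$.*

*(a) For every $\zeta\ge\mu^2$, every sequence of size-oblivious auditors has*

$$
\limsup\mathrm{Power}\le\alpha e^{2\zeta}+m\,e^{-\zeta^2/(8\mu^2)}.
$$

*(b) Every sequence of valid auditors has $\limsup\mathrm{Power}\le\alpha+\mu\sqrt m/2$.*

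*(c) After taking the upper or lower limit in $N$, let $\mu\to0$ with $n=m$ and $\mu^{-2}\log(1/\mu)\ll m\ll\mu^{-4}$. The best power of valid auditors tends to*

$$
\min\Big\{1,\ \frac{\alpha}{1-\rho\pi}\Big\},
$$

*read as 1 when $\rho\pi=1$.*

The proof is in Appendix A.5. Suppose that $\rho\pi>1-\alpha$. By Theorem 5.1, the compressed procedure reaches any fixed power below one with $O(\mu^{-2}\log(e/\mu))$ samples. Part (b) shows that this is optimal up to the logarithm. By part (a), a size-oblivious auditor needs $e^{\Omega(\mu^{-2})}$ candidates to exceed power $\alpha$ by a constant, whatever score it uses. Part (c) shows that the factor $\rho$ in Theorem 5.1 cannot be improved.

## 6 Related Work

**Training data identification.** Hu et al. (2025), Liu et al. (2026) and Niu et al. (2026) study set-level error control. Tong et al. (2025) estimate the data usage proportion with reference models, and Łapacz et al. (2026) reduce that task to mixture proportion estimation. Tracing members from a released mean was analyzed by Sankararaman et al. (2009) and Dwork et al. (2015). One-run privacy auditing (Steinke et al., 2023) uses known membership to bound leakage from below. We use an upper bound on leakage to bound membership from below.

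**Null proportion estimation.** The closest procedures to ours are PTDI and those of Gao & Roquain (2026). Inverting a confidence band, as in (2), follows Genovese & Wasserman (2004). Zhu et al. (2023) and Hirose et al. (2026) pass the mixture identifiability limit under other structural assumptions. Our FIR argument adapts the self-consistency method of Blanchard & Roquain (2008) to conformal ranks (Bates et al., 2023). The optimal tradeoff for a known mixture is due to Nie & Wu (2023), and Lemma A.4 is a version of their converse.

**Compression and generalization.** The entropy bound is an Occam argument (Blumer et al., 1987), and compressing a model to bound its generalization gap is well established (Arora et al., 2018). Our hard instances use soft covering and the likelihood encoder (Wyner, 1975; Cuff, 2013). The analysis of the compressed score uses the random projection argument of Diaconis & Freedman (1984). To our knowledge, the use of such bounds to certify a member proportion is new, as are the resulting minimax power and the exponential separation.

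## 7 Conclusion

For i.i.d. corpora of known size and concave ROC curves, the member proportion that governs the minimax power is $\pi_\kappa$. It equals the boundary value used by PTDI when $\kappa\ge\kappa^*$ and is strictly larger otherwise. Compression extends the benefit of knowing the corpus size to some models of unlimited precision.

**Limitations and further work.** Our guarantee requires the members to be a uniform sample from an i.i.d. corpus. It can fail if the candidates are chosen because they are memorized, or if duplicates inflate $N$. Theorem 4.1(b) is a worst-case statement, and particular learners may allow more power. With very weak signals, the gain comes from certifying the whole pool and gives little evidence about any single work. The codebook in Section 5 has exponential size, and we report no experiments. Whether practical compression of language models gives a comparable gain remains open.

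## Appendix A: Proofs

### A.1 Auxiliary Lemmas

For fixed $\theta$ and $X\sim P$, the variable $U(X;\theta)$ is uniform. The quantile function of the score maps it back to $T(X;\theta)$ almost surely. The conformal p-values are almost surely unchanged if scores are replaced by their $U$ values.

We use the Donsker–Varadhan inequality: for a density $\tilde g$ and bounded $h$,

$$
\int h\tilde g\le H(\tilde g)+\log\int e^h.\tag{4}
$$

Let $g_N$ be the histogram density of $G_N$ on the $K$ cells. Put $F_N(t)=(1-\pi)t+\pi G_N(t)$ on $[0,1]$, and $F_N(t)=0$ for $t<0$.

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which:*

1. *$H(g_N)\le\hat\kappa$;*
2. *$|p_j-U(X_{n+j};\theta)|\le\Delta$ for all $j$;*
3. *$\hat F(t)\ge F_N(t-2\Delta)-\Delta$ for all $t\le1$;*
4. *$\pi$ is feasible.*

*Proof.* For a fixed model, the corpus cell counts are multinomial with equal cell probabilities. By the method of types, their relative entropy exceeds $x$ with probability at most $(N+1)^Ke^{-Nx}$ (Cover & Thomas, 2006, Theorem 11.2.1). A union bound over $\Theta$ shows that item 1 fails with probability at most $\delta/2$.

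Condition on the corpus, its tie-breakers and $\theta$. Given also the indices, the moment generating function of $\#\{j:U(X_{n+j};\theta)\le t\}$ has the form $\exp\sum_jc(I_j)$. The expectation of a continuous convex function of a sum is no larger under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). So this count obeys the Hoeffding bound for $\mathrm{Binomial}(m,F_N(t))$.

It follows that, except with probability $4Ke^{-2s\varepsilon^2}=\delta/2$, the empirical distribution functions of the calibration and test $U$ values are within $\varepsilon$ of $t$ and $F_N(t)$, respectively, at all grid points $t=k/K$. Let $\mathcal E$ be the intersection of the two events.

On $\mathcal E$, monotonicity and $1/(n+1)\le1/K$ give

$$
-\varepsilon-1/K\ \le\ p_j-U(X_{n+j};\theta)\ \le\ \varepsilon+2/K.
$$

This proves item 2. It also gives $\hat F(t)\ge F_N(t-\Delta-1/K)-\varepsilon$, which implies item 3. Finally, $p_j\le t-\Delta$ implies $U(X_{n+j};\theta)\le\lfloor Kt\rfloor/K$. Hence

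$$
\hat F(t-\Delta)-\Delta\le F_N(\lfloor Kt\rfloor/K)\le(1-\pi)t+\pi\int_0^tg_N ,
$$

which proves item 4. ∎

**Lemma A.2.** *Let $\eta=2\Delta+\sup_{t\le1}\{F_N(t)-F_N(t-3\Delta)\}$. On $\mathcal E$, every bounded, nonincreasing, left-continuous $h$ on $(0,1)$ with $\int h=0$ satisfies*

$$
\hat\pi\Big(\hat\kappa+\log\int e^h\Big)\ \ge\ \pi\int h\,dG_N-\eta\,(\sup h-\inf h).
$$

*Proof.* Write $h(u)=\inf h+\nu([u,1))$, where $\nu$ is a measure of mass $\sup h-\inf h$. Since $\int h=0$, every distribution function $D$ on $(0,1)$ satisfies $\int h\,dD=\int(D(t)-t)\,d\nu(t)$.

Let $\tilde g$ witness the feasibility of $\hat\pi$. By (2) and item 3 of Lemma A.1,

$$
\hat\pi\Big(\int_0^t\tilde g-t\Big)\ge F_N(t-3\Delta)-2\Delta-t\ge\pi(G_N(t)-t)-\eta .
$$

Integrate against $\nu$ and apply (4). ∎

The next lemma turns a mixture model into a training algorithm. Let $\Pi$ be a law on models, and let each $\ell_\theta$ be a density with respect to $P$. Under the *planted law*, $\theta\sim\Pi$, and the corpus is conditionally i.i.d. with density $\ell_\theta$. Given $\theta$, the candidates and labels then form an i.i.d. two-group mixture.

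**Lemma A.3.** *Let $\mathcal A$ sample $\theta$ from its posterior under the planted law, and from $\Pi$ when the posterior is undefined. For $Z\sim P^N$, the total variation distance between the law of $(\mathcal A(Z),Z)$ and the planted law is $\frac12\mathbb E|\Lambda-1|$, where $\Lambda=\int\prod_i\ell_\theta(Z_i)\,d\Pi(\theta)$.*

*Proof.* The two laws share the conditional distribution of $\theta$ given $Z$. Their $Z$ marginals have likelihood ratio $\Lambda$. ∎

In the last lemma, $f$, $\pi$ and $V$ are as in Section 4.1. Replacing $\tau$ by zero with probability $1-1/c$ shows that

$$
V(r,c\alpha)\le c\,V(r,\alpha)\qquad\text{for }c\ge1.\tag{5}
$$

**Lemma A.4.** *Let $r\in[\pi_\infty,1)$. Suppose $\mathcal S$ depends only on i.i.d. scores $u_1,\dots,u_m$ with density $f$ and on independent randomness. If $\limsup\mathrm{FIR}\le\alpha$ in the mixture $(r,g_r)$, then $\limsup\mathrm{Power}\le V(r,\alpha)$ in the mixture $(\pi,g)$.*

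*Proof.* The function $1/f$ is bounded and nondecreasing. By the Glivenko–Cantelli theorem, $m^{-1}\sum_j\mathbf 1\{u_j\le t\}/f(u_j)\to t$ uniformly in $t$. Also $u_{(k)}-F^{-1}(k/m)\to0$ uniformly in $k$. By bounded convergence,

$$
e_m=\max_{k\le m}\Big|\frac1m\sum_{j\le k}\frac1{f(u_{(j)})}-F^{-1}(k/m)\Big|
$$

satisfies $\mathbb E e_m\to0$. With $\tau=F^{-1}(|\mathcal S|/m)$, we have $m^{-1}\sum_{j\in\mathcal S}1/f(u_j)\ge\tau-e_m$. Fix $\zeta>0$ and let $\tau'=\tau\mathbf 1\{|\mathcal S|\ge\zeta m\}$. Its law is the same in both mixtures.

In the mixture $(r,g_r)$, candidate $j$ is a non-member with conditional probability $(1-r)/f(u_j)$. Therefore

$$
\mathbb E\,q_r(\tau')\le\mathrm{FIR}+\mathbb E e_m/\zeta\le\alpha+o(1).
$$

In the mixture $(\pi,g)$, the denominator of the power can be replaced by $\pi m$ at a cost of $o(1)$. Since $F(\tau)-(1-\pi)\tau=\pi G(\tau)$,

$$
\mathrm{Power}=\frac1{\pi m}\,\mathbb E\sum_{j\in\mathcal S}\Big(1-\frac{1-\pi}{f(u_j)}\Big)+o(1)\le\mathbb E\,G(\tau')+\frac\zeta\pi+o(1).
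$$

Apply (5) and let $\zeta\to0$. ∎

### A.2 The Proof of Theorem 3.1

Lemma A.1 gives $\hat\pi\le\pi$ on $\mathcal E$. If $\pi=1$, the FIR is zero, so assume $\pi<1$.

Let $\mathcal S'$ be the output when $\hat\pi$ is replaced by $\hat\pi\wedge\pi$, and put $R=|\mathcal S'|$. Then $\mathcal S'=\mathcal S$ on $\mathcal E$. Lowering a p-value raises $\hat F$ and cannot decrease $\hat\pi$, so $R$ is nonincreasing in each p-value. Moreover, $j\in\mathcal S'$ implies $p_j\le aR/m$, where $a=(\alpha-\delta)/(1-\pi)$.

Fix a non-member $j$. Condition on the labels, on $\theta$, on the other candidates' scores, and on the unordered set formed by score $j$ and the calibration scores. The rank $J$ of score $j$ in this set is uniform on $\{1,\dots,n+1\}$, and $p_j=J/(n+1)$. Every other p-value is a nondecreasing function of $J$, so $R=R(J)$ is nonincreasing.

Let $J^*$ be the largest rank with $J^*/(n+1)\le aR(J^*)/m$. If there is none, $j$ is never selected. Otherwise the conditional expectation of $\mathbf 1\{j\in\mathcal S'\}/(R\vee1)$ is at most

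$$
\frac{J^*}{(n+1)R(J^*)}\le\frac am .
$$

The expected number of non-members is $(1-\pi)m$, so $\mathcal S'$ has FIR at most $\alpha-\delta$. The complement of $\mathcal E$ adds at most $\delta$. ∎

### A.3 The Proof of Theorem 4.1

**Part (a).** We have $\delta,\Delta\to0$ and $\hat\kappa\to\kappa$. Since $F$ is uniformly continuous, $\eta\to0$ in probability. For each fixed $h$ as in Lemma A.2, it follows that

$$
\hat\pi\ge\mathcal J(h)-o_P(1),\qquad \mathcal J(h)=\frac{\int hf}{\kappa+\log\int e^h}.
$$

We show that $\sup_h\mathcal J(h)\ge\pi_\kappa$.

If $\pi_\kappa=\pi_\infty$, take $h(t)=L(u-\mathbf 1\{t>1-u\})$. Then

$$
\mathcal J(h)\ge\frac{L\big(u-\int_{1-u}^1f\big)}{\kappa+Lu}.
$$

Letting $L\to\infty$ and then $u\to0$ gives $1-f(1)$.

Otherwise, $r=\pi_\kappa$ satisfies $H(g_r)=\kappa$ and $\inf g_r>0$. Take $h=\log(g_r\wedge L)-c_L$, where $c_L=\int\log(g_r\wedge L)\le0$. Then $\int hf=r\int hg_r$ and $\log\int e^h\le-c_L$. Hence, as $L\to\infty$,

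$$
\mathcal J(h)\ge r\,\frac{\int g_r\log(g_r\wedge L)-c_L}{\kappa-c_L}\longrightarrow r .
$$

Now let $t>0$ satisfy $q_{\pi_\kappa}(t)<\alpha$. By item 3 of Lemma A.1, $(1-\hat\pi)t\le(\alpha-\delta)\hat F(t)$ with probability tending to one. In that case BH selects every $p_j\le t$. By item 2, it selects every member with $U\le t-\Delta$. The fraction of members with this property tends to $G(t)$ in probability, which proves the power bound.

Finally, take $\tau$ with $\mathbb E\,q_{\pi_\kappa}(\tau)\le\alpha$, and let $0<\zeta<\pi_\kappa$. With probability $\alpha/(\alpha+\zeta)$, draw $\tau$ independently of the data and run Algorithm 1 at level $a=q_{\pi_\kappa}(\tau)+\zeta$ with $\delta=a/(s+1)$. Otherwise select nothing. Theorem 3.1 gives $\mathrm{FIR}\le\alpha$ on every instance. By Fatou's lemma, the limiting power is at least $\frac{\alpha}{\alpha+\zeta}\mathbb E\,G(\tau)$.

**Part (b).** Let $|\Theta|=\lfloor e^B\rfloor$, let $P$ be uniform on $[0,1]^\Theta$, and set $T(x;\theta)=x_\theta$. For a density $\tilde g$ with $H(\tilde g)<\kappa$, let $\mathcal A_{\tilde g}$ be the algorithm of Lemma A.3 with uniform $\Pi$ and $\ell_\theta(x)=\tilde g(x_\theta)$.

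Here $\Lambda$ is the average of the independent mean-one variables $\prod_i\tilde g(Z_{i,\theta})$, $\theta\in\Theta$. Choose $\kappa'\in(H(\tilde g),\kappa)$ and split each variable according to whether it exceeds $e^{N\kappa'}$. The lower part has second moment at most $e^{N\kappa'}$. Therefore

$$
\mathbb E|\Lambda-1|\le\sqrt{e^{N\kappa'}/|\Theta|}+2\Pr_{u_i\sim\tilde g}\Big(\sum_{i\le N}\log\tilde g(u_i)>N\kappa'\Big)\longrightarrow0,
$$

by the law of large numbers. We may thus compute all limits under the planted law. In particular, $(P,\mathcal A_g,\pi)$ has type $(\pi,g,\kappa)$.

If $\pi_\kappa=1$, the claimed bound is trivial. Otherwise choose $r\in(\pi_\kappa,\pi)$, or $r=\pi$ if $\pi_\kappa=\pi$. In both cases $H(g_r)<\kappa$.

Under their planted laws, the instances $(P,\mathcal A_g,\pi)$ and $(P,\mathcal A_{g_r},r)$ give identically distributed observations. The test scores are i.i.d. with density $f$. The model, the calibration points and all remaining coordinates are uniform, and they are independent of the test scores and labels. A valid auditor controls the FIR on the second instance. By Lemma A.4 and (5), its limiting power on the first is at most

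$$
V(r,\alpha)=V\Big(\pi_\kappa,\ \alpha\frac{1-\pi_\kappa}{1-r}\Big)\le\frac{1-\pi_\kappa}{1-r}\,V(\pi_\kappa,\alpha).
$$

Let $r\downarrow\pi_\kappa$.

**Part (c).** Apply Lemma A.4 under the planted law with $r=\pi_\infty$. The case $\pi_\infty=1$ is trivial. ∎

### A.4 The Proof of Theorem 5.1

**The compressed score.** Put $\sigma(x)=\langle\hat w,\phi(x)\rangle/\sqrt d$. The choice of codeword depends only on components along $v$. We can therefore write $\hat w=av+(I-vv^\top)\gamma$, where $\gamma\sim\mathcal N(0,I_d)$ is independent of the corpus and $\theta$, and $a$ is the maximum of $\lfloor e^B\rfloor$ standard normal variables. Since $a/\sqrt d\to b$ in probability,

$$
\sigma(x)=\langle\gamma,\phi(x)\rangle/\sqrt d+(b+o_P(1))\,y(x).
$$

By (C1) and (C2), $Py=0$, $Py^2\le1$ and $(P_Ny^2)^{1/2}\le1+A+o_P(1)$.

For bounded Lipschitz $\psi$, let $\bar\psi(z)=\mathbb E\,\psi(z+\Gamma)$ with $\Gamma\sim\mathcal N(0,1)$. We claim that

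$$
P'\psi(\sigma)=P'\bar\psi(by)+o_P(1)\qquad\text{for }P'\in\{P,P_N\}.\tag{6}
$$

The Lipschitz property lets us replace $b+o_P(1)$ by $b$. Given the corpus and $\theta$, the second moment of the remaining difference is a $P'\otimes P'$ average over pairs $(x,x')$. Its integrand is bounded. It also tends to zero, uniformly in $y(x)$ and $y(x')$, as the Gram matrix of $\phi(x)/\sqrt d$ and $\phi(x')/\sqrt d$ tends to $I_2$.

Under $P\otimes P$, this Gram matrix tends to $I_2$ in probability, by (C1) and $\mathbb E\langle\phi(X),\phi(X')\rangle^2\le d$. The expectation of $P_N\otimes P_N$ is within $1/N$ of $P\otimes P$ in total variation. This proves (6).

**The signal.** Let $\psi$ clip its argument to $[-L,L]$, and put $\beta_L=\Pr(|\Gamma|>L)$. Then $\bar\psi'(0)=1-\beta_L$ and $|\bar\psi''|\le1$. Consequently,

$$
|\bar\psi(z_1)-\bar\psi(z_0)-(1-\beta_L)(z_1-z_0)|\le|z_1-z_0|\,(|z_0|+|z_1|).
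$$

Apply this under the optimal coupling in (C2). The Cauchy–Schwarz inequality and (6) give

$$
(P_N-P)\psi(\sigma)\ge b\mu\,\{\rho-\beta_L-bA(2+A)\}-o_P(1).\tag{7}
$$

Applying (6) to $\psi^2$ also gives $P\psi(\sigma)^2\le1+b^2+o_P(1)$.

**The estimate.** Put $\lambda=b\mu$, so that $\hat\kappa\to\lambda^2/2$. Let $Q$ be the left-continuous quantile function of $-\sigma$ under $P$, and take

$$
h(u)=\lambda\{\psi(-Q(u))-P\psi(\sigma)\}.
$$

Lemma A.2 holds for all $h$ simultaneously, so it applies to this random function. Both $|h|$ and the oscillation of $h$ are at most $2\lambda L\le2bL$. Moreover,

$$
\int h\,dG_N=\lambda(P_N-P)\psi(\sigma),\qquad
\log\int e^h\le\frac{e^{2bL}}2\int h^2\le\frac{\lambda^2}2e^{2bL}(1+b^2)+o_P(1).
$$

To bound $\eta$, cover an interval of length $3\Delta$ by cells of total length at most $4\Delta$. Apply (4) to $g_N$ and the indicator of these cells. On $\mathcal E$, their $G_N$ mass is at most $\hat\kappa+8\Delta$, so $\eta\le\hat\kappa+10\Delta$.

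Insert these bounds and (7) into Lemma A.2, and divide by $\lambda^2$. On $\mathcal E$,

$$
\hat\pi\,\frac{1+e^{2bL}(1+b^2)}2\ \ge\ \rho\pi-\beta_L-bA(2+A)-bL-\frac{20L\Delta}{b\mu}-o_P(1).
$$

Choose $L$ large, then $b$ small, and then $C$ large. The condition $s\ge C\mu^{-2}\log(e/\mu)$ makes $\Delta/\mu$ as small as required, uniformly in $\mu\le1$. We obtain $\rho\pi-\zeta/2-o_P(1)\le\hat\pi\le\pi$ on $\mathcal E$. ∎

### A.5 The Proof of Theorem 5.2

For a density $\ell$ with respect to $\mathcal N(0,1)$, let $\mathsf G(r,\ell)$ be the following planted model. We draw $\theta\sim\mathcal N(0,I_d/N)$ and put $v=\theta/\|\theta\|$. Members occur in proportion $r$ and have density $\ell(\langle v,x\rangle)$ with respect to $P$. Write $z_j=\langle v,X_{n+j}\rangle$ and $\ell_a(z)=e^{az-a^2/2}$.

Under (3) and given $\theta$, any $m$ distinct corpus points have mean $\rho\theta$. In each coordinate, their covariance is $I_m-(\rho^2/N)\mathbf 1\mathbf 1^\top$. Replacing this by $I_m$ costs relative entropy $O(dm^2/N^2)\to0$. Also $\|\theta\|\to\mu$ in probability. The observations and labels are thus within $o(1)$ of $\mathsf G(\pi,\ell_{\rho\mu})$ in total variation.

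In this proof, put $f=1-\pi+\pi\ell_{\rho\mu}$. All upper bounds use $\mathrm{Power}\le\Pr(\mathcal S\ne\emptyset)$.

**Part (a).** Let $\beta=\frac12e^{-\zeta^2/(8\mu^2)}$. Since $\zeta\ge\mu^2$, the Gaussian tail bound gives $\Pr(f<e^{-\zeta})\le\beta$ under $\mathcal N(0,1)$, and $\Pr(f>e^\zeta)\le\beta$ under the law with density $f$.

Define $\tilde f=(f\vee e^{-\zeta})/c$, where the normalizing constant satisfies $1\le c\le1+\beta$. The total variation distance between $f$ and $\tilde f$ is at most $\beta$. Write $\tilde f=1-r+r\tilde\ell$ with $1-r=e^{-\zeta}/c$. Then $\tilde\ell$ is a square-integrable density.

Apply Lemma A.3 to $\mathsf G(r,\tilde\ell)$ with a corpus of size $m$, keeping the prior $\mathcal N(0,I_d/N)$. For independent uniform directions $v$ and $v'$,

$$
\mathbb E\Lambda^2=\mathbb E\,k(\langle v,v'\rangle)^m .
$$

Here $k(t)=\mathbb E\,\tilde\ell(\Gamma)\tilde\ell(\Gamma')$ for standard normal variables with correlation $t$. By its Hermite expansion, $k$ is bounded and continuous, with $k(0)=1$. Since $\langle v,v'\rangle\to0$ in probability, $\mathbb E(\Lambda-1)^2\to0$.

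A size-oblivious auditor therefore has $\mathrm{FIR}\le\alpha+o(1)$ under $\mathsf G(r,\tilde\ell)$. On the event $O=\{\max_jf(z_j)\le e^\zeta\}$, each candidate in that model is a non-member with conditional probability $(1-r)/\tilde f(z_j)\ge e^{-2\zeta}$. Hence, in that model,

$$
\Pr(\mathcal S\ne\emptyset,\ O)\le\alpha e^{2\zeta}+o(1).
$$

Passing to $\mathsf G(\pi,\ell_{\rho\mu})$ adds at most $m\beta$, and the complement of $O$ adds at most $m\beta$ more.

**Part (b).** When the member proportion is zero, validity gives $\Pr(\mathcal S\ne\emptyset)\le\alpha$. By convexity, the observations under $\mathsf G(\pi,\ell_{\rho\mu})$ have relative entropy at most $m\mu^2/2$ with respect to that case. Pinsker's inequality gives the claim.

**Part (c).** For achievability, take $0<\zeta<\rho\pi/2$, $\delta=\zeta$ and $a=1-\rho\pi+2\zeta$. With probability $\min\{1,\alpha/a\}$, run the compressed procedure at level $a$, and otherwise select nothing. This auditor is valid. When the procedure runs and $\hat\pi\ge\rho\pi-\zeta$, all scaled p-values are at most $a-\delta$, so every candidate is selected. By Theorem 5.1, the limiting power is at least $(1-\zeta)\min\{1,\alpha/a\}$. Let $\zeta\to0$.

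For the converse, we may assume that $r=\rho\pi<1-\alpha$. Consider the noiseless mean with the same $N$ and member proportion $r$. This instance is within $o(1)$ of $\mathsf G(r,\ell_\mu)$, whose marginal density is $\tilde f=1-r+r\ell_\mu\ge\alpha$. The Hermite expansion gives

$$
\mathbb E\,(f-\tilde f)^2(\Gamma)=\pi^2\sum_{k\ge2}(\rho^k-\rho)^2\frac{\mu^{2k}}{k!}\le\mu^4 .
$$

The two planted laws of the observations thus have relative entropy at most $m\mu^4/\alpha$, which tends to zero.

Fix $\zeta>0$. Under $\mathsf G(r,\ell_\mu)$ and for small $\mu$, the event $\{\max_j\tilde f(z_j)\le e^\zeta\}$ fails with probability at most $me^{-\zeta^2/(8\mu^2)}\to0$. On this event, each candidate is a non-member with conditional probability at least $(1-r)e^{-\zeta}$. Validity gives

$$
\Pr(\mathcal S\ne\emptyset)\le\frac{\alpha e^\zeta}{1-r}+o(1)
$$

in that model, and Pinsker's inequality transfers the bound to (3). Let $\zeta\to0$. ∎
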